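# When Does Price Variation Identify Willingness to Pay Beyond Ability to Pay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsidy can be worth more to a liquidity constrained person than she is able to pay. Kamat and Norris bound its average value from above by assuming a cap on valuations. I ask whether variation in prices can replace the cap in their multinomial choice model, where each individual has one unobserved spending limit that may depend arbitrarily on her tastes. With unrestricted utilities it cannot, whenever the constraints matter for the average. With quasilinear utilities, and demand known at all prices between zero and the unsubsidized ones, the answer is given by two explicit functionals of demand, $L$ and $G$. Average willingness to pay is point identified and equals $L$ if $G=0$. Otherwise its identified set has closure $[L,\infty)$. Point identification is possible with two priced alternatives, even when everyone's willingness to pay exceeds her limit and its distribution is not identified. The upper bounds extend to nonseparable utilities under a normality condition, and have versions that use finitely many price vectors. In the worst case, a finite upper bound without a cap requires a number of price vectors exponential in the number of alternatives.

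## 1 Introduction

Subsidies for schooling, insurance and health products are often aimed at people who could not otherwise pay. For them, a subsidy both lowers prices and makes new alternatives affordable. The second effect can dominate a cost-benefit analysis. Kamat and Norris (2025), henceforth KN, study a \$7,500 school voucher in Washington, DC. When they allow each family an unobserved spending limit, their nonparametric upper bound on average willingness to pay rises from \$5,239 to \$69,465. The larger number rests on an assumed cap of \$100,000 on the value of a school, and it grows with the cap.

KN observe two price vectors. In this paper, I ask whether observing more of them could replace the cap. At first sight it cannot. With one priced school, a family's choices reveal only the smaller of its valuation and its spending limit.

With several schools, more can be learned. The value of a family's favorite school is the value of its least preferred acceptable school, plus the premium for the next one, and so on up its ranking. Each premium may be affordable even though their sum is not. The obstacle is that each family is seen at only one price vector, and its ranking and its limit are unobserved. My main tool is a signed sum of market shares that isolates the families for whom a given price is both affordable and below the premium for a given school. Integrating it over prices and adding over schools gives a statistic $L$. A second statistic, $G$, counts the places where the chain of premiums may be broken.

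The main result concerns quasilinear utilities, with demand observed at all prices between zero and the unsubsidized ones. Average willingness to pay is point identified if and only if $G=0$, and it then equals $L$. If $G>0$, the identified set has closure $[L,\infty)$, and a cap $r$ confines it to $[L,L+rG]$. The result needs no covariates, no parametric distribution and no independence between tastes and limits.

The upper bounds also hold for nonseparable utilities if more expensive options are normal goods, and I give versions for finite experiments. Some restriction on utilities is needed. Without one, the identified set is unbounded at any amount of price variation whenever the constraints matter for the average.

I then consider two extensions under quasilinearity. The first shows that the exponential size of my experiments cannot be avoided in the worst case. The second allows negative prices. With at least two schools and demand known at all real prices, identification then fails only because of families whose valuation of every school is at least their limit.

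These results have limits. They need much richer variation than the DC lottery provides, so they do not revise KN's estimates. Sharpness under normality is proved only when demand can be generated by a quasilinear population. I do not study estimation.

After a discussion of related work, Section 2 gives the identification analysis and Section 3 the extensions. Section 4 draws implications for voucher experiments, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

Without liquidity constraints, average willingness to pay is an integral of demand. Small and Rosen (1981) is the classic reference. Bhattacharya (2015, 2018) identifies the whole distribution under nonseparable utilities, and Fukasawa (2026) develops these formulas further. The model with spending limits and the parameter that I study are those of KN (Section 3.3).

Empirical work has handled unobserved ability to pay with parametric models (Arcidiacono et al., 2021; Pesendorfer et al., 2023). In the wider literature on latent choice sets, Abaluck and Adams-Prassl (2021) identify consideration from asymmetric cross-price responses, under restrictions on how it relates to tastes. Agarwal and Somaini (2022) use variables that shift choice sets but not preferences. Barseghyan et al. (2021) allow unrestricted dependence and obtain partial identification. Bhattacharya and Martin (2026) study consumer welfare when consideration is unobserved. I rely on a special feature of KN's model, namely that one limit applies to all prices. To my knowledge, the formula for $L$ and the criterion $G=0$ are new.

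Two ingredients have older sources. Measuring a large utility difference by a sequence of small trade-offs is standard when one person can be questioned repeatedly (Krantz et al., 1971; Wakker and Deneffe, 1996). Recovering the probability of a ranking event from an alternating sum of choice probabilities goes back to Block and Marschak (1960) and Falmagne (1978). I use sums of the second kind to carry out the first kind of measurement with one choice per person.

## 2 Baseline Identification Analysis

### 2.1 Model

There is an outside alternative $0$, whose price is always zero, and priced alternatives $1,\dots,J$, which I call schools. Price vectors lie in $\mathbf R_+^J$. An individual obtains utility $u_j(s)$ from choosing $j$ and paying $s$, and she can pay at most $E\in[0,\infty)$. In KN's notation, $u_j(s)=\tilde U_{ij}(Y_i-s)$. At prices $p$ she chooses the best affordable alternative and obtains

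$$V(p)=\max\{u_j(p_j): 0\le j\le J,\ p_j\le E\}.$$

I write $v_j=u_j(0)$ and call it the value of $j$. A population is a joint distribution of $(u_0,\dots,u_J,E)$, and $q_j(p)$ is the share that chooses $j$ at $p$. I do not restrict the support of $E$ or its dependence on the utilities.

### 2.2 Parameter of Interest

A subsidy lowers prices from $p^a$ to $p^b$, where $0\le p^b_j\le p^a_j$ and $p^a_j>0$ for every school. Let $V^a=V(p^a)$ and $V^b=V(p^b)$. Following KN, willingness to pay is the number $B$ that solves

$$V^a=\max\{u_j(p^b_j+B): 0\le j\le J,\ p^b_j\le E\}. \tag{1}$$

The payment $B$ does not count against the limit, so it may exceed $E$. The parameter of interest is $\mathbb E[B]$. All populations are taken to satisfy the following conditions.

**Assumption M (Maintained).** (i) Each $u_j$ is continuous and strictly decreasing, and is below $v_0$ at large enough prices. (ii) At each price vector, the probability that two affordable alternatives give equal utility is zero. (iii) $\mathbb E[B]<\infty$.

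### 2.3 Identified Set

Prices are assigned at random, so the data reveal $q(p)$ on a set $\mathcal P_{\rm obs}$. The identified set $\Theta$ collects the values of $\mathbb E[B]$ over all populations that match these shares. I call the price variation *rich* if $\mathcal P_{\rm obs}$ contains every $p$ with $0\le p\le p^a$. This includes the case $\mathcal P_{\rm obs}=\mathbf R^J_+$.

Let $\wedge$ denote the coordinatewise minimum, with scalars read as constant vectors. An analyst who ignores the constraints would use Bhattacharya's formula,

$$A=\int_0^\infty\sum_{j\ge1:\ p^b_j+t<p^a_j} q_j\big(p^a\wedge(p^b+t)\big)\,dt .$$

**Proposition 1.** *Every population has $\mathbb E[B]\ge A$. If the inequality is strict for the population generating the data, and price variation is rich, then $\Theta$ has closure $[A,\infty)$.*

The reason is simple. Utilities at unaffordable prices enter (1), but they never affect a choice. To go further, one must relate them to utilities at affordable prices.

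### 2.4 Utility Specification

I consider three further assumptions.

**Assumption N (Normality).** For all schools $j,m$, prices $s\ge s'\ge0$ and $t\ge0$, if $u_j(s)\le u_m(s')$ then $u_j(s+t)\le u_m(s'+t)$.

**Assumption Q (Quasilinearity).** $u_j(s)=v_j-s$ for $0\le j\le J$.

**Assumption C (Cap).** For a known $r$, $u_j(r)<v_0$ for every school $j$.

Assumption N says that a person who prefers the cheaper of two offers still does so when she is poorer. It is a weak form of the normality condition of Kaneko (1983). It does not require separability, and it holds if $u_j(s)=v_j-\psi(s)$ for an individual-specific convex $\psi$.

Assumption Q implies N. After rescaling, it covers logit, probit and random coefficient models with a linear, negative effect of price. Assumption C is KN's cap, which I impose only where stated. Let $\Theta_N$ and $\Theta_Q$ be the identified sets under N and under Q.

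**Example.** Let $J=2$, and let every family have $E=\$2{,}000$. Both schools cost more than this, and the subsidy makes them free. Assume Q with $v_0=0$, $v_1=X$ and $v_2=X+W$, where $X$ and $W$ are each uniform on $(1000,2000)$. Then $B=X+W$ exceeds $E$ for everyone.

If $p_2>E$, a family chooses school 1 when $p_1<X$, and the outside alternative otherwise. If $p_2\le E$, it chooses school 1 when $p_2-p_1>W$, and school 2 otherwise. Demand therefore reveals the marginal distributions of $X$ and $W$, and nothing about their dependence. It cannot distinguish $W=X$, where $B$ is uniform on $(2000,4000)$, from $W=3000-X$, where $B$ is constant. Yet the marginals determine $\mathbb E[B]=3000$, whereas $A=2000$.

This calculation used a known limit and a common ranking of the schools. The analysis below needs neither.

### 2.5 Computing the Identified Set

#### 2.5.1 Measuring Premiums

Given price vectors $x,y,z$, form a new vector by taking each coordinate from one of the three. Let $R_j(x,y,z)$ be the sum of $q_j$ over all $3^J$ ways of doing so, with a factor $-1$ for each coordinate taken from $y$. For a school $j$ and prices $0\le f\le s$, define

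$$T_j(s,f;p)=1\{s\le p_j\}\;R_j\big((s,\,p_{-j}\wedge f),\ \ p\wedge s,\ \ (s,\,p_{-j})\big),$$

where $(s,p_{-j})$ is $p$ with its $j$th coordinate replaced by $s$. For instance, if $J=2$ and $s\le\min\{p_1,p_2\}$, then

$$T_1(s,0;p)=q_1(s,0)-q_1(s,s)+q_1(s,p_2).$$

**Proposition 2.** *Under Assumption N,*

$$T_j(s,f;p)=\Pr\big\{s\le E,\ \ u_j(s)\ge V(p),\ \ u_j(s)>u_m(f)\text{ for every school } m \text{ with } v_m<v_j\big\}.$$

The last condition compares $j$ only with the schools that the individual herself ranks lower. The signed sum selects those schools although her ranking is never observed. For $f=0$, the condition says that $s$ is below her premium for $j$ over the next school down. This motivates the statistic

$$L=\sum_{j=1}^J\int_0^{p^a_j}\big[T_j(s,0;p^a)-T_j(s,0;p^b)\big]\,ds. \tag{2}$$

It uses only price vectors at which each school is free, charges a common amount $s$, or charges its price under $p^a$ or $p^b$.

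To see what $L$ can miss, rank an individual's alternatives by value, including the outside one. Let $m^+$ be the alternative just above $m$. Say that the subsidy *passes* $m$ if $V^a\le v_m<V^b$. There is a *gap* at $m$ if $m$ is passed and

$$u_{m^+}(E)>v_m .$$

At a gap, the premium for $m^+$ over $m$ is larger than any price she can pay.

#### 2.5.2 Bounds from Finitely Many Prices

Fix a mesh $0<h\le\min_jp^a_j$. Let $\bar p=\max_j p^a_j$ and $\mathcal H=\{h,2h,\dots,\lceil\bar p/h\rceil h\}$. Define $p^+_j=\max\{p^b_j,h\}$ and $p^-_j=p^+_j-h$. For $f\in\{0,h\}$, $s\in\mathcal H$ and $p\le p^a$, put

$$C_f(p)=\sum_{j=1}^J\sum_{s\in\mathcal H}\big[T_j(s,f;p^a)-T_j(s,f;p)\big],\qquad Z(s;p)=R_0\big(0,\ p\wedge(s-h),\ p\wedge s\big).$$

The discrete version of (2) is $L_h=h\,C_0(p^b)$. To detect gaps I use

$$G_h=\sum_{s\in\mathcal H}\big[Z(s;p^a)-Z(s;p^b)\big]+\sum_{j=1}^J\big[q_j(0,p^a_{-j})-q_j(0,p^-_{-j})\big]-\big[C_h(p^+)-C_0(p^+)\big]. \tag{3}$$

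The first term is the share of people who are drawn in by the subsidy and who stop accepting all their acceptable schools at the same grid price. This is how a gap at the outside alternative appears in the data. The second term counts the schools that may be passed. The third subtracts those for which an affordable price on the next school up is seen to reverse the ranking.

Together, $L_h$ and $G_h$ use at most $8\cdot3^J\lceil\bar p/h\rceil$ price vectors, all between $0$ and $p^a$.

**Proposition 3.** *Under Assumption N, $|L_h-L|\le Jh$, and the probability of having a gap is at most $G_h$. Moreover:*

1. *If $G_h=0$, then $\mathbb E[B]\le L_h+Jh$.*
2. *If Assumption C holds, then $\mathbb E[B]\le L_h+Jh+rG_h$.*
3. *If Assumption Q holds, then $\mathbb E[B]\ge L_h-Jh$.*

Part 1 gives a finite upper bound with no cap, in a nonseparable model, from a finite experiment. Its condition $G_h=0$ is a linear equation in observed shares.

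#### 2.5.3 Sharp Characterization

Under Q, let $d_m=v_{m^+}-v_m$ and $E^*=\min\{E,\ \max_{j\ge0}v_j-v_0\}$. Say that there is a *break* at $m$ if $m$ is passed and $d_m\ge E^*$. Equivalently, $m$ is passed and either $d_m\ge E$, or $m=0$ and only one school has a value above $v_0$. Every gap is a break. The remaining breaks are places where a gap could be introduced without changing any choice.

**Proposition 4.** *Suppose that price variation is rich and that demand is generated by a population satisfying Assumption Q. Then $G=\lim_{h\downarrow0}G_h$ exists and equals the expected number of breaks. Moreover:*

1. *If $G=0$, then $\Theta_Q=\{L\}$, and $\Theta_N$ has closure $[A,L]$.*
2. *If $G>0$, then $\Theta_Q$ has closure $[L,\infty)$, and $\Theta_N$ has closure $[A,\infty)$.*
3. *Suppose the population also satisfies Assumption C with some cap $r_0<r$. Then the identified set under Q and the cap $r$ has infimum $L$, and its supremum lies between $L+(r-r_0)G/J$ and $L+rG$.*

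Under these conditions, demand itself reveals whether a cap is needed. When one is needed, $G$ gives the rate at which the upper bound grows with it, up to a factor $J$.

The Example has no breaks. Its mean of \$3,000 is therefore identified among all quasilinear populations, although the distribution of $B$ is not. This contrasts with the unconstrained model, where demand identifies both. With $J\ge2$ schools whose successive premiums are each just below $E$, the identified mean can be nearly $J$ times the largest amount anyone can pay.

## 3 Extensions

### 3.1 Size of the Experiment

The number of price vectors in Proposition 3 is exponential in $J$. Under Q, a smaller design still gives a lower bound. Choose a set $\mathcal K$ of schools, restrict the sum in (2) to $j\in\mathcal K$, and hold the prices outside $\mathcal K$ at $p$ when forming $T_j(s,0;p)$. The factorization in the proof of Proposition 2 shows that the result is the expected length of

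$$[V^a,V^b)\cap\bigcup_{j\in\mathcal K}[v_j-E,\ v_j],$$

which is at most $\mathbb E[B]$. For upper bounds, no comparable reduction works in general.

**Proposition 5.** *Let $J\ge3$, $p^a=(5,\dots,5)$ and $p^b=0$. Suppose that $\mathcal P_{\rm obs}$ has fewer than $\binom{J-1}{\lfloor (J-1)/2\rfloor}$ elements. Then there is a population satisfying Assumption Q for which $G_h=0$ at $h=1$, but for which $\Theta_Q$, computed from $\mathcal P_{\rm obs}$, is unbounded.*

For such a population, Proposition 3 gives a finite upper bound from $O(3^J)$ price vectors. Any fixed design that does so for all such populations needs at least order $2^J/\sqrt J$ of them.

### 3.2 Negative Prices

KN define demand at all real prices, and a negative price can be read as an enrollment bonus. Suppose that Q holds and that prices down to $-\beta$ are observed. Adding $\beta$ to all school prices, all school values and $E$ returns us to the baseline model and leaves $B$ unchanged. Let $L(\beta)$ and $G(\beta)$ be the statistics of this translated model, and define

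$$\pi=\Pr\{V^a=v_0<V^b,\ \text{ and } v_j-v_0\ge E\text{ for every school } j\}.$$

**Proposition 6.** *Let $J\ge2$ and $\mathcal P_{\rm obs}=\mathbf R^J$, with Assumption M(ii) imposed on $\mathbf R^J$. Suppose that demand is generated by a population satisfying Assumption Q. As $\beta\to\infty$, $G(\beta)\to\pi$ and $L(\beta)$ has a limit $L_\infty$. If $\pi=0$, then $\Theta_Q=\{L_\infty\}$. Otherwise $\Theta_Q$ has closure $[L_\infty,\infty)$. If Assumption C also holds, then $L_\infty\le\mathbb E[B]\le L_\infty+r\pi$.*

For point identification it is thus enough that each family values some school at less than its limit. The school may differ across families, and the analyst need not know which one it is.

## 4 Implications for Voucher Experiments

Changing the amount of a voucher moves all school prices together. The statistics above instead compare offers that make some schools free, attach a common co-payment to others, and leave the rest unchanged. Schools that a family ranks low are useful here, because they supply the first premiums in its chain.

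With nonnegative prices, $G=0$ is a demanding condition. It fails whenever the values have full support and the subsidy makes some school free, since some families drawn in by the subsidy then have only one acceptable school. The useful conclusion in that case is the interval $[L,L+rG]$.

Bonuses can make the cap almost irrelevant. Suppose that Q and C hold, that $E$ depends on the values in any way, and that rankings at zero prices follow a plain logit. Let $\alpha=1-q_0(0)$. Such a ranking can be drawn from the top down, and a school is drawn ahead of the outside alternative with probability at most $\alpha$ at each stage. The event defining $\pi$ requires the outside alternative to come last, so $\pi\le\alpha^J$. With 70 schools and $r=\$100{,}000$, as in KN, and an illustrative $\alpha=0.8$, the interval in Proposition 6 is less than two cents wide. This calculation assumes exact knowledge of demand at all prices.

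## 5 Conclusion

Unobserved spending limits need not make the average value of a subsidy unbounded. With quasilinear utilities and rich price variation, one functional of demand gives the sharp lower bound, and another determines whether that bound is the only possible value. The upper bounds remain valid under normal income effects. Two questions are left open: the sharp set under normality when no quasilinear population fits the data, and how precisely the signed sums can be estimated when there are many schools.

## Appendix: Proofs

By M(ii), the values $v_0,\dots,v_J$ are almost surely distinct. I discard ties between affordable offers at any countable collection of fixed prices. Under N, taking $s=s'=0$ shows that for schools $m$ and $j$,

$$v_m\le v_j\ \Longrightarrow\ u_m(t)\le u_j(t)\ \text{ for all }t\ge0. \tag{4}$$

For a school $j$ and $v_0\le w\le v_j$, let $\rho_j(w)$ be the price at which $u_j$ equals $w$. Let $K$ be the set of schools with $p^b_j\le E$ and $u_j(p^b_j)\ge V^a$. With an empty maximum read as zero, (1) gives

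$$B=\max_{j\in K}\big\{\rho_j(V^a)-p^b_j\big\}. \tag{5}$$

In particular, $B\le r$ under C, and $B=V^b-V^a$ under Q.

### A.1 Proof of Proposition 1

For $c\ge0$, define

$$B^c=\max_{j\in K}\big\{\min\{\rho_j(V^a),E\}+c\,(\rho_j(V^a)-E)^+-p^b_j\big\}.$$

Then $B^1=B$, and $B^c$ is continuous and nondecreasing in $c$, with $0\le B^c\le\max\{1,c\}B$.

Fix $t>0$. Almost surely, the choice at $p^a\wedge(p^b+t)$ is a school with $p^b_j+t<p^a_j$ if and only if some school has $p^b_j+t\le E$ and $u_j(p^b_j+t)>V^a$. This event holds if $t<B^0$ and fails if $t>B^0$. Integrating over $t$ gives $A=\mathbb E[B^0]\le\mathbb E[B]$. Rich variation determines $A$, so $\Theta\subseteq[A,\infty)$.

For $c>0$, replace each utility function by

$$u^c_j(s)=u_j\big(\min\{s,E\}+(s-E)^+/c\big). \tag{6}$$

Utilities at affordable prices are unchanged, so demand is unchanged and M still holds. By (5), willingness to pay becomes $B^c$. Its mean is continuous on $c\ge0$ by dominated convergence.

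If $\mathbb E[B]>A$, then with positive probability some $j\in K$ has $\rho_j(V^a)>E$. Hence $\mathbb E[B^c]\to\infty$ as $c\to\infty$, and $(A,\infty)\subseteq\Theta$. ∎

### A.2 Proof of Proposition 2

If $s>p_j$, the event is empty, because $s\le E$ implies $V(p)\ge u_j(p_j)>u_j(s)$. So let $s\le p_j$. For each school $m\ne j$, put

$$\chi_m(x)=1\{x>E\ \text{ or }\ u_m(x)<u_j(s)\}.$$

This indicator is nondecreasing, so $\chi_m(x\wedge y)=\chi_m(x)\chi_m(y)$. For any $p'$,

$$q_j(s,p'_{-j})=\mathbb E\Big[1\{s\le E,\ u_j(s)>v_0\}\prod_{m\ne j}\chi_m(p'_m)\Big].$$

All three vectors in the definition of $T_j$ have $j$th coordinate $s$, so that coordinate contributes the factor $1-1+1=1$. Summing over the other coordinates gives

$$T_j(s,f;p)=\mathbb E\Big[1\{s\le E,\ u_j(s)>v_0\}\prod_{m\ne j}\chi_m(p_m)\prod_{m\ne j}\big(\chi_m(f)-\chi_m(s)+1\big)\Big].$$

The indicator and the first product together equal $1\{s\le E,\ u_j(s)\ge V(p)\}$ almost surely.

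Now consider a factor of the last product when $s\le E$. If $v_m>v_j$, then (4) gives $\chi_m(f)=\chi_m(s)=0$, and the factor is one. If $v_m<v_j$, then (4) and M(ii) give $\chi_m(s)=1$, and the factor is $1\{u_m(f)<u_j(s)\}$. ∎

### A.3 Proof of Proposition 3

The first two steps show what $L$ measures, and the third does the same for $G_h$.

**Step 1: $L$ is an expected length.** For each school $j$, define the intervals

$$\tilde I_j=\{s\ge0:\ V^a\le u_j(s)<V^b,\ \ u_j(s)>v_m\text{ for all schools } m\text{ with }v_m<v_j\}$$

and $I_j=\tilde I_j\cap[0,E]$. Note that $I_j\subseteq[0,p^a_j]$. Let $\ell=\sum_j|I_j|$.

By Proposition 2, $T_j(s,0;p^a)-T_j(s,0;p^b)=\Pr\{s\in I_j\}$. Thus

$$L=\mathbb E[\ell],\qquad L_h=\mathbb E\Big[h\sum_j\#(I_j\cap\mathcal H)\Big].$$

Each $h\,\#(I_j\cap\mathcal H)$ is within $h$ of $|I_j|$, so $|L_h-L|\le Jh$.

**Step 2: comparing $\ell$ with $B$.** I claim that

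$$B\le\ell\ \text{ under N if there is no gap},\qquad B=\ell+\sum_{m\text{ a gap}}(d_m-E)\ \text{ under Q}. \tag{7}$$

First, for schools $j,k$ and $v_0\le w\le w'\le v_j\le v_k$,

$$\rho_k(w)-\rho_k(w')\le\rho_j(w)-\rho_j(w'). \tag{8}$$

Indeed, (4) gives $\rho_k(w')\ge\rho_j(w')$. Apply N at these two prices with $t=\rho_j(w)-\rho_j(w')$. It gives $u_k(\rho_k(w')+t)\le w$, which is (8).

Suppose $B>0$ and let $k$ attain the maximum in (5). Then $B=\rho_k(V^a)-\rho_k(w^*)$, where $w^*=u_k(p^b_k)\le V^b$. Cut $[V^a,w^*]$ at the values of the alternatives. Each piece $[w,w']$ lies in some $[v_m,v_j]$, where $j=m^+$ is a school with $v_j\le v_k$, and different pieces have different $j$. The interval $(\rho_j(w'),\rho_j(w))$ lies in $\tilde I_j$. Summing (8) over the pieces gives $B\le\sum_j|\tilde I_j|$. Under Q this is an equality, since the sets $v_j-\tilde I_j$ partition $[V^a,V^b)$.

Next suppose that $\tilde I_j$ contains some $s>E$. Then $v_j>v_0$, so $j=m^+$ for some $m$ with $v_m\ge v_0$. We have

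$$v_m\le u_j(s)<\min\{u_j(E),V^b\}.$$

By (4), every school with value at least $v_j$ gives utility at least $u_j(E)>V^a$ at any affordable price. None of them can be the choice at $p^a$, so $V^a\le v_m$. Hence there is a gap at $m$. Without gaps, therefore, $\tilde I_j=I_j$ for all $j$, which proves the first claim.

Under Q, suppose there is a gap at $m$. Since $V^b>v_m$, the choice at $p^b$ has value at least $v_{m^+}$, so $V^b\ge v_{m^+}-E$. Then $\tilde I_{m^+}\setminus I_{m^+}$ is an interval with endpoints $E$ and $d_m$. This proves the second claim.

**Step 3: $G_h$ is an expected count.** Say that school $m$ is *rejected* at price $x$ if $x>E$ or $u_m(x)<v_0$, and let $\eta_m(x)$ indicate this event. As in Section A.2,

$$Z(s;p)=\mathbb E\Big[\prod_m\eta_m(p_m)\prod_m\big(\eta_m(0)-\eta_m(s-h)+\eta_m(s)\big)\Big].$$

A factor of the last product is one if $v_m<v_0$, or if $s$ is the first price in $\{0\}\cup\mathcal H$ at which $m$ is rejected. Otherwise it is zero. The first sum in (3) is therefore the probability of the event

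$$F_h=\{0\text{ is passed, and all schools with }v_m>v_0\text{ are first rejected at the same grid price}\}.$$

By Proposition 2 with $s=f=0$, the second sum in (3) is the expected size of

$$\mathcal M_h=\{m\ge1:\ V^a\le v_m<V(p^-)\}.$$

By Proposition 2 again, $C_h(p^+)-C_0(p^+)$ is the expected number of pairs $(j,s)$ that meet the following conditions: $s\in\mathcal H$, $s\le E$, $V^a\le u_j(s)<V(p^+)$, and the offer $(j,s)$ beats all lower ranked schools at price $h$ but not all of them at price zero. By (4), these are the pairs with $j=m^+$ for a school $m$ and

$$s\in\mathcal H,\qquad s\le E,\qquad u_m(h)<u_{m^+}(s)\le v_m,\qquad V^a\le u_{m^+}(s)<V(p^+). \tag{9}$$

Call $m$ *certified* if (9) holds for some $s$. There is at most one such $s$, because $u_{m^+}(s)\le u_m(0)$ and N imply $u_{m^+}(s+h)\le u_m(h)$.

Every certified $m$ belongs to $\mathcal M_h$. Clearly $V^a\le v_m$. Also $V(p^+)>v_0$, so $V(p^+)=u_k(p^+_k)$ for a school $k$ with $p_k^+\le E$. If $V(p^-)\le v_m$, then $u_k(p^-_k)\le u_m(0)$, and N gives $V(p^+)\le u_m(h)$. This contradicts (9). It follows that

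$$G_h=\mathbb E[g_h],\qquad g_h=1\{F_h\}+\#\{m\in\mathcal M_h:\ m\text{ is not certified}\}. \tag{10}$$

If there is a gap at $0$, then by (4) every school with $v_m>v_0$ is rejected exactly at prices above $E$, so $F_h$ occurs. If there is a gap at a school $m$, then $m\in\mathcal M_h$ because $p^-\le p^b$. It is not certified, because $u_{m^+}(s)>v_m$ for all $s\le E$. In both cases $g_h\ge1$, so the probability of a gap is at most $G_h$.

**Step 4: the bounds.** By (7), $\mathbb E[B]\le L$ if $G_h=0$. Under C, $B\le r$ gives $\mathbb E[B]\le L+rG_h$. Under Q, $\mathbb E[B]\ge L$. Combining these with $|L_h-L|\le Jh$ completes the proof. ∎

### A.4 Proof of Proposition 4

**Step 1: the limit of $G_h$.** Fix a sequence $h\to0$. I show that $g_h$ in (10) almost surely equals the number of breaks for all small $h$. Since $0\le g_h\le J+1$, bounded convergence then gives the first assertion.

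Suppose that $0$ is passed. If it is a break, then either only one school has value above $v_0$, or all such schools are rejected exactly at prices above $E$. In both cases $F_h$ occurs. If it is not a break, then at least two of the rejection thresholds $\min\{v_m-v_0,E\}$ of these schools differ, so $F_h$ fails for small $h$.

Now consider a school $m$. For small $h$, the same schools are affordable at $p^-$ and at $p^b$, so $V(p^-)\to V^b$. If $v_m>V^b$, then eventually $m\notin\mathcal M_h$. If $v_m=V^b$, then by M(ii) $m$ is the unique choice at $p^b$, and $p^b_m=0$. Then $V(p^-)=v_m$ for small $h$, and again $m\notin\mathcal M_h$. So $\mathcal M_h$ is eventually the set of passed schools.

Let $m$ be a passed school. By M(ii) and $p^a_m>0$, we have $v_m>V^a$. It is a break exactly when $d_m\ge E$. Certification requires $d_m\le s\le E$. At a break this forces $s=d_m$, which is a tie at a grid price and has probability zero.

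If instead $d_m<E$, take $s=h\lceil d_m/h\rceil$. For small $h$ we have $s\le E$ and $V(p^+)\ge V^b-h$, and so

$$V^a<v_m-h<v_{m^+}-s\le v_m<V(p^+).$$

An affordable offer that gives more than $V^a$ must have $s<p^a_{m^+}$, so $s\in\mathcal H$. Thus $m$ is certified.

**Step 2: outer bounds.** With rich variation, all populations matching the data have the same $A$, $L$ and $G_h$. Proposition 1 gives $\mathbb E[B]\ge A$ for each of them, and (7) gives $\mathbb E[B]\ge L$ for those satisfying Q.

For those satisfying N, the probability of a gap is at most $\lim G_h=G$. Hence $\mathbb E[B]\le L$ if $G=0$, and $\mathbb E[B]\le L+rG$ under C. In particular, $\Theta_Q=\{L\}$ when $G=0$.

**Step 3: changing the premiums at breaks.** Start from the population generating the data, and replace $E$ by $E^*$. This removes only offers that are worse than the outside alternative, so it changes neither choices nor $V$. A gap has $E^*=E$, and a break that is not a gap has $d_m=E^*$. So (7) can be written as

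$$B=\ell+\sum_{m\text{ a break}}(d_m-E^*). \tag{11}$$

Fix $\lambda>0$. For each break $m$, add $E^*+\lambda-d_m$ to the values of all alternatives ranked above $m$. Two alternatives with no break between them are shifted equally. If a break lies between them, the higher one was weakly better at all affordable prices and is now strictly better. No strict comparison of affordable offers is reversed, and no tie is created. Hence M(ii) holds and demand is unchanged on all of $\mathbf R^J_+$.

At a break $m$, the choice at $p^b$ is ranked above $m$, since $V^b>v_m$. The choice at $p^a$ is almost surely not. If it were, we would have $V^a\ge v_{m^+}-E^*\ge v_m\ge V^a$, which is a tie. Every shift therefore enters $V^b-V^a$ exactly once. By (11), the new willingness to pay is $\ell$ plus $\lambda$ times the number of breaks. Its mean is $L+\lambda G$.

If $G>0$, this gives $(L,\infty)\subseteq\Theta_Q$.

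For part 3, note that there are at most $J$ breaks and that each shift is at most $\lambda$. The new population thus satisfies the cap $r$ whenever $\lambda\le(r-r_0)/J$. Letting $\lambda\to0$ gives the infimum $L$. Taking $\lambda=(r-r_0)/J$ gives the lower bound on the supremum, and Step 2 gives the upper bound.

**Step 4: the sets under N.** Apply (6) with $0<c\le1$ to any population that satisfies Q and matches the data. The resulting utilities have the form $v_j-\psi(s)$ with $\psi$ convex, so they satisfy N. As in Section A.1, the means $\mathbb E[B^c]$ cover $(A,\mathbb E[B]]$. Together with $\Theta_Q\subseteq\Theta_N$ and Steps 2 and 3, this gives both statements about $\Theta_N$. ∎

### A.5 Proof of Proposition 5

The proof uses the familiar parity construction for inclusion-exclusion (see, e.g., Linial and Nisan, 1990). Let $n=J-1$. Choose a small cube in $(0,1)^J$ on which, for each observed $p$, the numbers $\epsilon_j-p_j$ have a fixed strict order. Draw $\epsilon$ uniformly from this cube, independently of a random set $X\subseteq\{1,\dots,n\}$. Assume Q with $E=4$, $v_0=0$, $v_J=8+\epsilon_J$, and, for $1\le j\le n$,

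$$v_j=2+\epsilon_j\ \text{ if } j\in X,\qquad v_j=5+\epsilon_j\ \text{ otherwise}.$$

For each observed $p$, list the affordable schools among $1,\dots,n$ in decreasing order of $\epsilon_j-p_j$. The best of them is either the first on the list or the first that is not in $X$. So the choice depends on $X$ only through the longest initial segment of the list contained in $X$. Demand at $p$ is therefore determined by the probabilities $\Pr\{S'\subseteq X\}$ for initial segments $S'$.

Each list has at most one initial segment of size $\lfloor n/2\rfloor$. By hypothesis, some set $S$ of that size is an initial segment of no list. Consider two populations, with $X$ uniform over the subsets of $S$ of odd size and of even size, respectively. In both, $\Pr\{S'\subseteq X\}$ equals $2^{-|S'|}$ for $S'\subsetneq S$, and zero for $S'\not\subseteq S$. They thus have the same observed demand.

In the even population, $X$ is empty with positive probability, and there is then a break at $0$. Step 3 of Section A.4 gives populations with the same demand and arbitrarily large means. Hence $\Theta_Q$ is unbounded.

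It remains to show that the odd population has $G_h=0$ at $h=1$. Here $X$ is neither empty nor all of $\{1,\dots,n\}$. Schools in $X$ are first rejected at price 3, and school $J$ at price 5, so $F_h$ never occurs. Also $\mathcal M_h=\{1,\dots,n\}$, and each of these schools has $d_m<4$ and $2<v_m<6$. Since $V^a=0$ and $V(p^+)>7$, the price $s=\lceil d_m\rceil$ satisfies (9). By (10), $G_h=0$. ∎

### A.6 Proof of Proposition 6

Let $F$ be the event defining $\pi$, and fix an individual. For large $\beta$, every translated value $v_j+\beta$ exceeds $V^b$, so only the outside alternative can be passed. All $J\ge2$ schools are then ranked above it. There is therefore one break on $F$, and none off $F$. Bounded convergence gives $G(\beta)\to\pi$.

By (7), the translated length $\ell(\beta)$ is at most $B$, and for large $\beta$ it equals

$$\ell_\infty=B-1\{F\}\Big(\min_{j\ge1}v_j-v_0-E\Big).$$

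Dominated convergence gives $L(\beta)\to L_\infty=\mathbb E[\ell_\infty]$.

These arguments apply to every population that satisfies Q and matches the data. All of them therefore have the same $\pi$ and $L_\infty$. Each has $\mathbb E[B]\ge L_\infty$, with equality if $\pi=0$, and $\mathbb E[B]\le L_\infty+r\pi$ under C.

Finally, fix $\lambda>0$. For individuals in $F$, shift all school values by a common amount so that $\min_{j\ge1}v_j-v_0=E+\lambda$. Comparisons among schools are unchanged. Any affordable school was weakly better than the outside alternative and is now strictly better. So demand is unchanged on $\mathbf R^J$, and M(ii) holds. These individuals still choose the outside alternative at $p^a$ and a school at $p^b$. The new mean is therefore $L_\infty+\lambda\pi$, which covers $(L_\infty,\infty)$ when $\pi>0$. ∎
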